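# A Replay Threshold For Exploration In Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence bounds for Q-learning with experience replay take as given the time needed to try every state-action pair. For a greedy learner, however, this covering time depends on the replay itself. We study the dependence in deterministic mazes with $m$ state-action pairs, and find a threshold at about $m$ replays per real step. Above it, uniform replay covers every maze in $O(m\log m)$ real steps. Below it, replay can be very harmful. We construct a maze that Q-learning covers in $2m$ steps without replay, but that takes $\Omega(m^2/\log^2 m)$ real steps at every replay ratio from order $\log^2 m$ to order $m/\log^2 m$. This happens although the buffer contains no statistical error.

## 1 Introduction

Experience replay [1] lets a learner repeat updates on stored transitions, in the hope of needing fewer real ones. Szlak and Shamir [2] analyze tabular Q-learning with $M$ uniform replays after every $K$ real steps. Their guarantee assumes a bound on the covering time, which they note is hard to verify because it depends on the evolving Q-values. In their grid-world experiments, where each move has reward $-1$, more replay consistently saves real steps. This suggests a question that their analysis does not address: *what does replay do to the covering time?*

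Other analyses of replay [3, 4] also treat the process that collects the data as given. Replay is known to hurt when the buffer size is badly chosen [5, 6]. For exploration in deterministic environments, the two extremes are understood. Without replay, Koenig and Simmons [7] show that zero-initialized Q-learning with action penalties reaches a goal in $O(mn)$ steps, where $n$ is the number of states. With complete replanning between moves, the agent walks to the nearest unexplored state. On undirected graphs this takes $O(n\log n)$ moves [8, 9], and can take superlinearly many [10]. In real-time search, deeper lookahead can produce worse decisions [11], and repeated visits can be unavoidable [12]. We know of no earlier result that determines how much uniform replay, or Dyna-style planning [13], is needed to pass from one extreme to the other.

We first prove that $O(m\log^2 m)$ replays per step recover the guarantee of complete replanning in every maze. This holds for any constant learning rate and any rule for breaking ties.

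We then show that this ratio is necessary up to logarithms, and that smaller ratios can be far worse than none. With learning rate $1$, $K=1$, and an argmax that returns the first maximizer, a single maze behaves as follows with high probability.

| Replays per real step | Real steps to cover the maze |
|---|---|
| $0$ | at most $2m$ |
| from $C\log^2 m$ to $m/(C\log^2 m)$ | $\Omega(m^2/\log^2 m)$ |
| at least $Cm\log^2 m$ | $O(m\log m)$ |

## 2 Algorithm and setting

**Setting and notations.** A *maze* is a deterministic MDP with $n\ge2$ states and $m$ state-action pairs, in which every reward is $-1$. Each state has an ordered list of actions, and a pair $e=(s,a)$ leads to a state $e^+$. All states are reachable from one another, and moves are reversible: if an action leads from $s$ to $s'$, then some action leads from $s'$ to $s$. Self-loops and actions with the same effect are allowed. We write $\mathrm{dist}$ for graph distance. The discount factor is $\gamma\in(0,1]$.

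**Algorithm.** We use the algorithm of [2] with $Q_0=0$, greedy actions, and a constant learning rate $\alpha\in(0,1]$; see Appendix 6.1. Every real transition is stored, including repetitions. Every $K$-th real step is followed by a *batch* of $M$ uniform replays. Time counts real steps only.

A state is *open* if it has an untried action, and *closed* otherwise. After $t$ steps, the agent is at $s_t$ and the set of open states is $U_t$. The *covering time* $\tau$ is the first $t$ with $U_t=\emptyset$. It bounds the length of the first episode wherever a goal is placed.

We work with costs $q=-Q$, and write $q(s)=\min_a q(s,a)$ and $\varphi(i)=1+\gamma+\dots+\gamma^{i-1}$, with $\varphi(0)=0$. The next lemma adapts the arguments of [7] to replay.

**Lemma 1.** *The following hold before step $\tau$, for any replay and any tie-breaking.*

1. *Costs never decrease, $q(e)\le1+\gamma q(e^+)$, and $q(e)=0$ exactly when $e$ is untried. In particular, at an open state the agent takes an untried action.*
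2. *If $U$ is the current open set, then $q(s)\le\varphi(\mathrm{dist}(s,U))$.*
3. *If $\alpha=1$, then $q(e)=\varphi(h(e))$ for an integer label $h(e)$. With $h(s)=\min_a h(s,a)$, an update sets $h(e)\leftarrow1+h(e^+)$, and*
$$h(e)\le 1+h(e^+),\qquad h(s)\le \mathrm{dist}(s,U).$$
*Moreover, $\tau\le 2mn+1$.*

## 3 Covering time of Q-learning with experience replay

**Theorem 1.** *Let $\delta\in(0,1)$, and set*
$$T=2m+2nK+8n\lceil\log_2 n\rceil,\qquad \kappa=\Big\lceil \frac2\alpha\ln\frac4\gamma\Big\rceil .$$
*Suppose that*
$$\frac MK\ \ge\ 4\kappa\Big\lceil T\ln\frac{4\kappa mT}{\delta}\Big\rceil .$$
*Then in every maze, under every tie-breaking rule, $\tau\le T$ with probability at least $1-\delta$.*

Call a block of replays a *sweep* if it updates every tried pair at least once. For fixed $\alpha$ and $\gamma$, the theorem pays for a constant number of sweeps per step. Complete replanning by sweeps can require a number proportional to the diameter, so the agent here may be acting on a table that is far from converged.

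Reversibility cannot be dropped. Over general deterministic domains, no uninformed algorithm has a better worst-case order than Q-learning [14]. The term $nK$ is also necessary, by Theorem 2(c) below.

### 3.1 Proof sketch

The agent can be misled only by states that were closed recently.

**Lemma 2.** *Suppose the open set equals $U\neq\emptyset$ throughout a period containing at least $\kappa(d+1)$ sweeps, where $d\ge1$. At the end of the period, every greedy action at a state at distance $d$ from $U$ leads to a state at distance $d-1$.*

So if the agent is far from $U$ and fails to approach it, it must have just closed a nearby state. Such events cannot recur in one place, since the whole neighborhood is now closed. A packing argument, of the kind used for nearest-neighbor tours [8, 9], then allows only $O(n)$ misled steps at each distance scale. The full proof is in Appendix 6.2.

## 4 Experience replay in environments with long corridors

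We now show what can happen below the threshold. In this section $\alpha=1$, the usual choice for deterministic environments, and ties go to the first action in the list.

**Class of MDPs.** Let $N$ be a multiple of $16$, and let $5\le k\le N$. The corridor $G(N,k)$ has states $0,1,\dots,N+1$. An action of type $L$ moves one state to the left, and an action of type $R$ moves one state to the right. In the lists below, $L^k$ denotes $k$ distinct actions of type $L$.

| State | Action list |
|---|---|
| $0$ | $R^k\,R$ |
| odd $x<N$ | $L^k\,R^k\,L$ |
| even $x$ with $0<x<N$ | $L^k\,R^k\,L\,R$ |
| $N$ | $L^k\,L\,R$ |
| $N+1$ | $L$ |

The agent starts at $N$. There are $m=N(2k+1)+N/2+2$ pairs. State $N+1$ is first reached at time $\tau-1$, so the bounds below also describe the time to find a goal placed there.

**Theorem 2.** *In $G(N,k)$, for every $\gamma\in(0,1]$ and $K\le N/2$:*

*(a) If $M=0$, then $\tau\le2m$.*

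*(b) If*
$$36\,kK\ln N\ \le\ M\ \le\ \frac{N^{1-4/k}}{1400\ln N},$$
*then $\tau\ge N^2/128$ with probability at least $1-2/N$.*

*(c) If $M\ge36\,kK\ln N$, however large, then $\tau\ge NK/64$ with probability at least $1-1/N$.*

For fixed $k$, the number of actions per state is bounded, and replay raises the covering time from $\Theta(m)$ to $\Theta(m^2)$. By Lemma 1, no larger slowdown is possible. Taking $k$ logarithmic locates the threshold.

**Corollary 1.** *Let $K=1$. Let $W(m,M)$ be the largest median covering time among mazes with at most $m$ pairs. There is a constant $C$, depending only on $\gamma$, such that for all large $m$,*
$$\frac{m^2}{C\log^2 m}\le W(m,M)\le 2m^2+1\qquad\text{if }\ C\log^2m\le M\le \frac{m}{C\log^2m},$$
$$W(m,M)\le Cm\log m\qquad\text{if }\ M\ge Cm\log^2 m .$$

*Proof.* The upper bounds follow from Lemma 1 and from Theorem 1 with $\delta=1/4$, since $n\le m$. For the lower bound, take $k=\lceil\log_2m\rceil$ and the largest $N$ for which $G(N,k)$ has at most $m$ pairs. Then $N=\Theta(m/\log m)$ and $N^{-4/k}\ge1/16$, so Theorem 2(b) applies. ∎

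The idea behind Theorem 2 is as follows. A label estimates the distance to an untried action. An initial phase leaves one untried action at each even state, and the agent then uses these from left to right. Each use raises the true distances behind the agent by $2$, and the correction spreads leftward one state at a time. At the front of this correction, an outdated left action ties with a correct right action. The agent turns left, and its own updates advance the front. It therefore follows the front away from the unexplored states.

Without replay, the labels are too crude for such a front to form. A little replay makes them accurate enough. To break the pattern, replay must refresh $k$ actions next to the agent between two of its steps, and this takes nearly $N$ replays. The full proof is in Appendix 6.3.

*Remark 1.* Both theorems also hold for Dyna-style planning that samples uniformly from the distinct tried pairs. The proofs use only two properties of the sampling. First, after step $t$ each tried pair has probability at least $1/t$. Second, in Theorem 2(b), states near the agent have probability at most $480k\ln N/N$. With distinct pairs, every state has probability at most $2/N$ after the initial phase.

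## 5 Discussion

The cost of replay identified in [2] is the error between the buffer's transition distribution and the true one. In a maze this error is zero, yet replay can still square the number of real steps, by changing where the agent goes. In the worst case there is also no gradual exchange of computation for experience. The covering time stays nearly quadratic over a polynomial range of ratios, and becomes nearly linear within a polylogarithmic window around $m$.

The lower bound is more specific than the upper bound. It uses $\alpha=1$, purely greedy actions, and a fixed order for ties. We do not know whether it extends to random tie-breaking, to $\epsilon$-greedy actions, or to planar grids. Its constants are not optimized, and it makes no prediction for small environments such as those tested in [2].

## 6 Appendix

### 6.1 Greedy Q-learning with experience replay

Updating a pair $e$ means setting
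$$q(e)\leftarrow(1-\alpha)q(e)+\alpha\big(1+\gamma q(e^+)\big).$$
Start with $q=0$ and an empty buffer. For $t=1,2,\dots$:

1. Choose a pair $e$ of least cost at $s_{t-1}$, and move to $s_t=e^+$.
2. Update $e$ and append it to the buffer.
3. If $K$ divides $t$, repeat $M$ times: draw a buffer entry uniformly and independently, and update it.

### 6.2 Proof of Theorem 1

Let $b=\lceil T\ln(4\kappa mT/\delta)\rceil$. Each batch contains $4\kappa K$ disjoint blocks of $b$ replays. Up to time $T$ there are at most $4\kappa T$ such blocks, and the buffer has at most $T$ entries. Each block therefore fails to be a sweep with probability at most $me^{-b/T}\le\delta/(4\kappa T)$. With probability at least $1-\delta$, all of them are sweeps. We work on this event.

We use the following packing bound. For $1\le\rho\le n$,
$$\text{a set of states at pairwise distances at least }\rho\text{ has at most }2n/\rho\text{ elements.}\tag{1}$$
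This holds because a closed walk around a spanning tree visits all states in fewer than $2n$ moves.

Let $t^*=\min(\tau-1,T)$ and $d_t=\mathrm{dist}(s_t,U_t)$, with $d_\tau=0$. Put
$$w_t=K\Big\lceil\frac{d_t+1}{4K}\Big\rceil .$$
Call a time $t\in\{0,\dots,t^*\}$

- *exploratory* if $d_t=0$;
- *stale* if $d_t\ge1$ and some state was closed at one of the steps $t-w_t+1,\dots,t$;
- *direct* otherwise.

By Lemma 1, there are at most $m$ exploratory times.

**Direct times.** At a direct time, $s_t$ was closed by step $t-w_t$, so $t-w_t\ge1$. The open set has been constant since that step. The last $w_t$ steps were followed by $w_t/K$ batches, which contain $4\kappa w_t\ge\kappa(d_t+1)$ sweeps. A step from a closed state closes nothing, so Lemma 2 gives $d_{t+1}=d_t-1$.

**Stale times.** If $d_t<4K$, then $w_t=K$. Each state is closed once, so there are at most $nK$ such stale times.

Next fix $\lambda=4K\cdot2^i<n$ with $i\ge0$. Let $Z$ be the set of stale times with $\lambda\le d_t<2\lambda$. For these times, $w_t\le\lambda/2$. Choose a subset of $Z$ with at least $2|Z|/\lambda$ elements and gaps at least $\lambda/2$, and let $t<t'$ belong to it.

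Some state $x$ was closed at a step $u\in(t'-\lambda/2,\,t']$. Since $u>t$, we have $x\in U_t$, and so $\mathrm{dist}(s_t,x)\ge\lambda$. Since $x=s_{u-1}$, we have $\mathrm{dist}(x,s_{t'})\le\lambda/2$. Hence $\mathrm{dist}(s_t,s_{t'})\ge\lambda/2$.

By (1), $2|Z|/\lambda\le4n/\lambda$, so $|Z|\le2n$. There are at most $\log_2n$ values of $\lambda$. The number $X$ of stale times therefore satisfies
$$X\le nK+2n\log_2n .$$

**Total increase of $d_t$.** At a stale time, $d_{t+1}\le d_t+1$. For a closed state $x$, let $\rho_x$ be its distance to the open set just after it was closed, with $\rho_x=0$ if that set is empty. At an exploratory time, $d_{t+1}\le1+\rho_{s_t}$ if the next step closes $s_t$, and $d_{t+1}\le1$ otherwise.

If $x$ is closed before $x'$, then $\mathrm{dist}(x,x')\ge\rho_x$. By (1), at most $2n/\rho$ states have $\rho_x\ge\rho$. Thus
$$\sum_x\rho_x\le2n(1+\ln n)\le4n\log_2n .$$
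Since $d_0=0$ and $d_t\ge0$, the number of direct times is at most the total increase, which is at most $m+4n\log_2n+X$. Adding the three kinds of times gives
$$t^*+1\le2m+2X+4n\log_2n\le T .$$
Therefore $t^*=\tau-1$ and $\tau\le T$. ∎

### 6.3 Proof of Theorem 2

We use the labels of Lemma 1. The agent takes the first action of least label.

**The initial phase.** The first $u_0=N(2k+1)$ steps use only untried actions, so they do not depend on replay. Reading the action lists in order gives three passes.

1. The agent walks from $N$ to $0$, using the first left action of each state.
2. For $x=1,\dots,N$ in turn, it alternates between the first $k$ right actions of $x-1$ and left actions $2,\dots,k$ of $x$, ending at $x$.
3. It walks from $N$ to $0$, using the last left action of each state.

Among $0,\dots,N$, the odd states are now closed, and each even state has only its last action untried.

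For even $f\le N$, let $u_f$ be the first time $t\ge u_0$ with $s_t=f$. It is finite by Lemma 1. Step $u_f+1$ closes $f$ and moves to $f+1$, and $\tau=u_N+2$. For $f\ge2$, *round $f$* consists of steps $u_{f-2}+1,\dots,u_f$. Until this round ends, $f$ is open, so
$$h(x)\le f-x\qquad\text{for all }x\le f.\tag{2}$$

**Proof of (a).** Every step of the initial phase enters an open state. Without replay, all tried pairs therefore have label $1$ at time $u_0$.

We claim that at each time $u_f$ with $f\ge2$:

- the first $k$ actions of $f-1$ have label $2$, and its other actions have label $1$;
- all tried pairs at states $x\ge f$ have label $1$.

In round $2$, the agent closes $0$ and alternates between the first $k$ left actions of $1$ and the first $k$ right actions of $0$. Each of these receives label $2$. It then moves to the open state $2$, by an action whose label stays $1$. This takes $2k+2$ steps and proves the claim for $f=2$.

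Given the claim for $f<N$, round $f+2$ proceeds as follows.

1. The agent closes $f$, and returns by the first left action of $f+1$.
2. It alternates between the first $k$ left actions of $f$ and the $k$ right actions of $f-1$.
3. It alternates between the first $k$ right actions of $f$ and left actions $2,\dots,k$ of $f+1$.
4. It moves to the open state $f+2$.

The last left actions of $f-1$, $f$ and $f+1$ keep label $1$ throughout, so these three states have $h=1$ once $f$ is closed. Each action in items 1–3 thus receives label $2$, and the action in item 4 keeps label $1$. This justifies the stated order and proves the claim for $f+2$.

The round takes $4k+2$ steps. Hence $\tau\le2N(2k+1)+2\le2m$, which proves (a).

For (b) and (c) we need three lemmas. The first describes what a little replay does.

**Lemma 3.** *Suppose $M\ge36kK\ln N$. With probability at least $1-1/N$, throughout every round $f>3N/4$,*
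$$h(x)\equiv x\pmod 2\qquad\text{for }f-N/16\le x\le f.\tag{3}$$

*Proof.* During the last $N/2$ steps of the initial phase, the odd states in $(N/2,N)$ are closed and their neighbors are open. All their pairs have label $1$. A tried pair at an even state in $(N/2,N]$ therefore has label $2$ once it is replayed in this period.

These steps are followed by at least $\lfloor N/(2K)\rfloor\ge N/(4K)$ batches, and the buffer has at most $3kN$ entries. A given tried pair is missed with probability at most $e^{-M/(12kK)}\le N^{-3}$. There are at most $kN\le N^2$ tried pairs at these even states, so with probability at least $1-1/N$ none is missed.

On this event, just before step $u_0+1$, every pair $e$ at every state $x\le N$ satisfies
$$h(e)\equiv x\pmod 2\qquad\text{or}\qquad h(e)\ge x-N/2.\tag{4}$$
Before step $u_N+1$, an update at $x$ sets $h(e)=1+h(e')$ for a pair $e'$ at a state $x\pm1\le N$. Either alternative in (4) passes from $e'$ to $e$, so (4) persists.

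For $f$ and $x$ as in the lemma, (2) gives $h(x)\le N/16<x-N/2$. A pair of least label at $x$ must therefore satisfy the first alternative. ∎

The second lemma shows that the agent follows the front.

**Lemma 4.** *Let $f>3N/4$, let $1\le\ell\le N/16$ be an integer, and assume (3). Suppose each batch during round $f$ replays fewer than $k$ transitions from each of the states $f-\ell-2,\dots,f-1$. Then the round has at least $2\ell+2$ steps.*

*Proof.* For a pair $e$ at $x$, put $\Delta(e)=f-x-h(e)$, and put $\Delta(x)=f-x-h(x)$. The agent takes the first action of largest $\Delta$. The inequality $h(e)\le1+h(e^+)$ gives
$$\Delta(e)\ge\Delta(x+1)\ \text{ if $e$ moves right},\qquad \Delta(e)\ge\Delta(x-1)-2\ \text{ if $e$ moves left}.\tag{5}$$

Call a step that enters $x$ *good* if $\Delta(x-1)\ge2$ just before it. The first step of the round is good, since it enters $f-1$ from $f-2$, where $h(f-2)=0$.

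Suppose a good step enters $x\in[f-\ell,f-1]$. By (5), just before this step all left actions at $x$ have $\Delta\ge0$, and all right actions at $x-2$ have $\Delta\ge2$. The step itself changes only a pair at $x\pm1$. The following batch, if there is one, misses one of the first $k$ actions at $x$ and one of the right actions at $x-2$. At the next decision, therefore:

- $\Delta(x-2)\ge2$;
- some left action at $x$ that precedes all right actions has $\Delta\ge0$.

If the agent moves left, its step is good by the first fact. If it moves right, the second fact forces $\Delta(x)>0$. By (3), $\Delta(x)$ is even, so $\Delta(x)\ge2$ and this step is also good. Moreover, a right move is impossible when $x=f-1$, because $\Delta(f-1)\le1$.

By induction, the agent reaches $f-\ell-1$ before $f$. The round therefore takes at least $1+\ell+(\ell+1)$ steps. ∎

The buffer holds repetitions, so the agent's own visits could concentrate replay around it. The third lemma limits this effect.

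**Lemma 5.** *Up to time $u_f$, the buffer holds at most $6k(f-x+2)$ transitions from each state $x$ with $1\le x<f$.*

*Proof.* Fix $y<f$. Let $\Psi$ be the sum of $h(y)$, $h(y+1)$, and the labels of the at most $2k+2$ pairs between $y$ and $y+1$. It is a nondecreasing integer. By (2) and Lemma 1, it is at most $(2k+4)(f-y+1)$.

If the agent crosses from $v$ to $v'$ without raising the label it uses, then $h(v)=h(v')+1$. Consecutive crossings between $y$ and $y+1$ have opposite directions, so $\Psi$ cannot stay constant over both. The number of crossings in either direction is thus at most
$$(2k+4)(f-y+1)+1\le3k(f-y+1),$$
where we used $k\ge5$. Add the bounds for $y=x-1$ and $y=x$. ∎

**Proof of (b).** Put $\theta=480k\ln N/N$. Call a state *light* at time $t$ if at most $\theta t$ buffer entries start from it. Given the past, a batch draws at least $k$ transitions from a given light state with probability at most
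$$\binom Mk\theta^k\le\Big(\frac{480e\,M\ln N}{N}\Big)^k\le N^{-4}.$$
By a union bound, with probability at least $1-1/N$ this happens for no time $t\le N^2$ and no state in $\{1,\dots,N\}$. We work on the intersection of this event with that of Lemma 3. We may assume $u_N\le N^2$, since otherwise (b) already holds.

For a round $f>3N/4$, let
$$\ell=\min\Big\{\frac N{16},\ \Big\lfloor\frac{\theta u_{f-2}}{30k}\Big\rfloor\Big\}.$$
Suppose $\ell\ge1$. By Lemma 5, each of the states $f-\ell-2,\dots,f-1$ has at most
$$6k(\ell+4)\le30k\ell\le\theta u_{f-2}$$
buffer entries during the round. These states are light, so by Lemma 4 the round has at least $2\ell+2$ steps. The same bound is trivial if $\ell=0$. With $z=32\ln N/N$, we obtain
$$u_f-u_{f-2}\ge\min\{N/8,\ z\,u_{f-2}\}.\tag{6}$$
The hypothesis on $M$ implies $N\ge1400\ln N$. Hence $z\le1$, and $1+z\ge e^{z/2}$.

There are $N/8$ rounds with $f>3N/4$. If $z\,u_{f-2}<N/8$ in each of the first $N/16$ of them, then (6) gives
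$$u_N\ge u_0(1+z)^{N/16}\ge u_0N>N^2,$$
a contradiction. Since $u_f$ increases with $f$, we conclude that $z\,u_{f-2}\ge N/8$ in each of the last $N/16$ rounds. By (6), $u_N\ge N^2/128$, which proves (b).

**Proof of (c).** Work on the event of Lemma 3. By Lemma 4 with $\ell=N/16$, each of the last $N/8$ rounds either contains a batch or has at least $N/8$ steps. One of these alternatives holds for at least $N/16$ rounds. Since $K\le N/2$,
$$\tau\ge\min\{NK/16,\ N^2/128\}\ge NK/64 .\qquad∎$$

### 6.4 Proof of Lemma 1

The inequality $q(e)\le1+\gamma q(e^+)$ holds initially. While it holds, an update moves $q(e)$ upward to at most $1+\gamma q(e^+)$, and lowers no right-hand side. So it persists, and costs never decrease. Only tried pairs are updated, and an updated pair has cost at least $\alpha$. This proves part 1.

For part 2, note that $q(s)=0$ on $U$, and that $q(s)\le1+\gamma q(s')$ for neighbors $s,s'$. Apply this along a shortest path, using $\varphi(i+1)=1+\gamma\varphi(i)$.

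When $\alpha=1$, the same identity and the strict monotonicity of $\varphi$ give the statements about labels. Before step $\tau$ all labels are at most $n$, so their sum is at most $mn$.

Each real step along a self-loop raises this sum by $1$. Every other real step raises
$$\Phi=\sum_eh(e)-h(s_t)$$
by exactly $1$. Indeed, a step from $s$ to $s'\ne s$ changes the sum by $1+h(s')-h(s)$ and the subtracted term by $h(s')-h(s)$. Replays and self-loops do not lower $\Phi$, because raising one label raises $h(s_t)$ by at most the same amount. Since $0\le\Phi\le mn$, each kind of step occurs at most $mn$ times before step $\tau$. ∎

### 6.5 Proof of Lemma 2

Let $B_j$ be binomial with parameters $(j,\alpha)$, and set $F_j(i)=\mathbb E\,\varphi(\min\{B_j,i\})$. Then $F_0=0$, $F_j(0)=0$, and $F_j(i)$ is nondecreasing in $i$. Conditioning on the last trial gives, for $i\ge1$,
$$F_{j+1}(i)=(1-\alpha)F_j(i)+\alpha\big(1+\gamma F_j(i-1)\big).\tag{7}$$

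We claim that after $j$ sweeps of the period, every pair $e$ at a closed state satisfies
$$q(e)\ge F_j\big(1+\mathrm{dist}(e^+,U)\big).\tag{8}$$
This is trivial for $j=0$. If it holds for $j$, then $q(s)\ge F_j(\mathrm{dist}(s,U))$ for every state $s$, open or closed. Costs never decrease, and the next sweep updates $e$ at least once. So (7) gives (8) for $j+1$.

Now take $j=\kappa(d+1)$. By Markov's inequality,
$$\Pr(B_j\le d)\le2^d\,\mathbb E\,2^{-B_j}\le2^de^{-\alpha j/2}\le2^d(\gamma/4)^{d+1}.$$
Using $\varphi(d+1)\le d+1\le2^d$, we get
$$F_j(d+1)\ge\varphi(d+1)-2^d\Pr(B_j\le d)\ge\varphi(d+1)-\frac{\gamma^{d+1}}4>\varphi(d).$$

Let $s$ be at distance $d$ from $U$, and let $e$ be a pair at $s$ with $\mathrm{dist}(e^+,U)\ge d$. By (8) and Lemma 1,
$$q(e)\ge F_j(d+1)>\varphi(d)\ge q(s).$$
Hence $e$ is not greedy. ∎
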